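# Modularity versus Sparsity: The Least Modularity of Sparse Uncentered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much modularity is forced on an uncentered data matrix by its sparsity. It is shown that, among nonnegative data with at most $s$ nonzero attributes per point and no dominant attribute, pure noise asymptotically has the least modularity. For $s=2$ this least value $q_s$ is exactly $17/48$, and all optimal clusterings of the noise are determined. For $s\ge3$ the value is located within a factor of $1.3$, and $sq_s$ converges to a limit between $0.567$ and $0.709$.

## 1 Introduction

The aim of this paper is to find out how much modularity a data matrix has merely because it is sparse. Jiang and Meyer [1] apply modularity clustering directly to raw data. The advantage they claim over principal component analysis is that the data are not centered and so remain sparse. To interpret a modularity found in this way, one must know what sparsity produces when there are no clusters at all.

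We will show that sparsity forces a positive amount of modularity, which does not decay as the sample grows. With at most two nonzero attributes per point, every nonnegative data set without a dominant attribute has modularity at least $17/48-o(1)$, and noise attains this value. The best clustering of the noise has one cluster holding about a quarter of the points, together with many small clusters. The signs of any fixed number of its modularity components reach at most $7/36$ on average. With three or more attributes per point we identify the worst case and bound its value, but we do not find the exact constant.

Let $\mathbf X\ne\mathbf 0$ be a nonnegative $p\times n$ matrix whose rows are attributes and whose columns are data points. As in [1], put
$$\mathbf A=\mathbf X^T\mathbf X,\qquad \mathbf d=\mathbf A\mathbf 1,\qquad 2m=\mathbf 1^T\mathbf d,\qquad \mathbf B=\mathbf A-\frac{\mathbf d\mathbf d^T}{2m}.$$
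The modularity [2] of a partition $\mathcal C$ of the points, at resolution $\theta>0$ [3], is
$$Q_\theta(\mathcal C)=\sum_{C\in\mathcal C}\ \sum_{a,b\in C}\left(\frac{A_{ab}}{2m}-\theta\,\frac{d_ad_b}{(2m)^2}\right).\tag{1.1}$$
Its maximum over all partitions is written $Q^*_\theta(\mathbf X)$. We omit $\theta$ when it equals $1$.

Modularity without structure has been studied mainly for graphs. Guimerà et al. [4] observed it in random graphs. McDiarmid and Skerman [5] proved that it has order $\bar d^{-1/2}$ when the average degree $\bar d$ is large. Agdur et al. [6] proved a lower bound of that order for all graphs, under mild conditions on the degrees. Such bounds vanish here, because the degrees grow with the sample. Known values are surveyed in [7], and Rybarczyk [8] treats binomial random intersection graphs. Binary data with two attributes per point correspond to line graphs, whose modularity Evans and Lambiotte [9] use to find overlapping communities.

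Two standard tools apply to our question. Broder's min-wise hashing [10] gives the lower bound $1/(2s-1)$, and the leading eigenvalue of $\mathbf B$ gives the upper bound $1/s$. We improve both for every $s\ge2$. If only two clusters are allowed, the question becomes a scalar problem of the kind studied by Ahlswede and Katona [11] and by Li and Prokhorov [12]. Here the number of clusters is unrestricted.

Section 2 defines the modularity floor, Section 3 establishes its properties, and Section 4 concludes. The appendices contain the proof of one lemma and two examples.

## 2 Definition of the Modularity Floor

This section prepares the definition with two lemmas. The first clusters arbitrary sparse data by a random rule. The second shows that nothing does better on noise.

Fix $s\ge2$. Call $\mathbf X$ *$s$-sparse* if each column has at most $s$ nonzero entries. Its *overlap* is
$$\delta(\mathbf X)=\sum\frac{d_ad_b}{(2m)^2},$$
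summed over the ordered pairs $(a,b)$ that share a nonzero attribute. If the points having any one attribute carry at most a fraction $\alpha$ of the total degree, then $\delta(\mathbf X)\le s\alpha$. Some condition of this kind is needed, since identical points have modularity zero.

A *rule* is a symmetric Borel function $f:[0,1]^s\to\{1,\dots,r\}$, for any finite $r$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define
$$g_i(u)=\Pr\{f(u,U_2,\dots,U_s)=i\},\qquad \mathbf g=(g_1,\dots,g_r),$$
$$P_1(f)=E\|\mathbf g(U_1)\|^2,\qquad P_0(f)=\|E\,\mathbf g(U_1)\|^2.$$
All norms are Euclidean. Thus $P_j(f)$ is the probability that $f$ agrees on two random $s$-tuples with exactly $j$ entries in common.

**Lemma 2.1.** *For every nonnegative $s$-sparse $\mathbf X$ and every rule $f$,*
$$Q^*_\theta(\mathbf X)\ge P_1(f)-\theta P_0(f)-\theta\,\delta(\mathbf X).$$

*Proof.* Give each attribute an independent uniform label. Each point takes the labels of its nonzero attributes, and further private independent labels until it has $s$ of them. Cluster the points by the value of $f$ on their labels.

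Two points with $j$ common labels are placed together with probability
$$\sum_iE\left[\Pr\{f=i\mid U_1,\dots,U_j\}^2\right].$$
By Jensen's inequality this is nondecreasing in $j$. If $A_{ab}>0$ then $j\ge1$, so the first part of (1.1) has expectation at least $P_1(f)$. Points with no common attribute are together with probability $P_0(f)$. Hence the subtracted part has expectation at most $\theta(P_0(f)+\delta(\mathbf X))$. ∎

Let the *noise matrix* $\mathbf N_{p,s}$ have as its columns all $\binom ps$ zero-one vectors with exactly $s$ ones.

**Lemma 2.2.** *For every partition $\mathcal C$ of the columns of $\mathbf N_{p,s}$ there is a rule $f$ with*
$$\Big|\sum_C\sum_{a,b\in C}\frac{A_{ab}}{2m}-P_1(f)\Big|\le\frac{s^2}p,\qquad \Big|\sum_C\sum_{a,b\in C}\frac{d_ad_b}{(2m)^2}-P_0(f)\Big|\le\frac{s^2}p.$$

*Proof.* Identify columns with $s$-subsets of $\{1,\dots,p\}$. Let $f(u_1,\dots,u_s)$ be the cluster of $\{\lceil pu_1\rceil,\dots,\lceil pu_s\rceil\}$ when this is such a subset, and let it be $1$ otherwise.

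The distribution $A_{ab}/2m$ is obtained by choosing a uniform attribute and then two independent uniform subsets containing it. The distribution $d_ad_b/(2m)^2$ is that of two independent uniform subsets. These are the experiments defining $P_1(f)$ and $P_0(f)$, conditioned on each of the two rounded tuples having distinct entries. That condition fails with probability at most $2\binom s2/p$. ∎

The two lemmas single out the same quantity, which we now name.

**Definition 2.3.** The *modularity floor* of $s$-sparse data is
$$q_s(\theta)=\sup_f\big(P_1(f)-\theta P_0(f)\big),\qquad q_s=q_s(1).$$

Since $\delta(\mathbf N_{p,s})\le s^2/p$, the lemmas give
$$Q^*_\theta(\mathbf X)\ge q_s(\theta)-\theta\,\delta(\mathbf X),\qquad \lim_{p\to\infty}Q^*_\theta(\mathbf N_{p,s})=q_s(\theta).\tag{2.1}$$
So the floor is the best lower bound valid for all nonnegative $s$-sparse data with vanishing overlap. Appendix B shows that a random sample of the noise already attains $q_s$.

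## 3 Properties of the Modularity Floor

We first solve the case $s=2$ exactly. We then express the floor as the best constant in an inequality for sums of random vectors, and use this to bound it for every $s$. Last, we show that optimal clusterings of noise always contain a large cluster.

For $s=2$ a cluster is a graph whose vertices are attributes. We need de Caen's inequality [13], with a bound on the degrees in place of the number of vertices. Its proof is in Appendix A.

**Lemma 3.1.** *Let $D\ge2$ be an integer. If a graph has $h\ge1$ edges and degrees $k_v\le D$, then*
$$\sum_vk_v^2\le h\Big(\frac{2h}D+D-1\Big).$$
*Equality is possible only if the graph, apart from isolated vertices, is $K_D$, $K_{D+1}$, or the star with $D$ edges.*

Define a partition $\mathcal C_l$ of the pairs from $\{1,\dots,p\}$ as follows. One cluster contains all pairs inside $\{1,\dots,l\}$. For each $v>l$, one cluster contains the pairs whose larger element is $v$.

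**Theorem 3.2.** *Let $\Delta=p/(2\theta)$, and suppose $3\le\Delta<p$. Up to renaming the attributes, the partitions of $\mathbf N_{p,2}$ that maximize $Q_\theta$ are exactly the $\mathcal C_l$ with $\Delta\le l\le\Delta+1$.*

*Proof.* Here $d_a=2(p-1)$ and $2m=p(p-1)^2$. If a cluster $C$ has $h$ edges and degrees $k_v$, put
$$\sigma(C)=\sum_vk_v^2-\frac{2h^2}\Delta .$$
Then $2m\,Q_\theta(\mathcal C)=\sum_C\sigma(C)$. Let $\mathcal C$ be optimal, and set
$$D=\lfloor\Delta\rfloor,\qquad\rho=2D-\frac{D(D+1)}\Delta .$$

*A cluster with a degree above $D$ is a star.* Suppose $v$ has degree $k>\Delta$ in $C$, and $k<h$. Split $C$ into the star $C'$ at $v$ and the remainder $C''$. The degrees of $C''$ add up to $2(h-k)$, so
$$\sigma(C)-\sigma(C')-\sigma(C'')=2\sum_{u\sim v}(k_u-1)-\frac{4k(h-k)}\Delta\le4(h-k)\Big(1-\frac k\Delta\Big)<0.$$
This contradicts optimality. Call the stars with more than $D$ edges *large*. They have distinct centers, because merging stars of sizes $k,k'$ with a common center gains $2kk'(1-2/\Delta)>0$.

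*Every other cluster satisfies $\sigma(C)\le\rho h$.* The bound $\sum k_v^2\le2hD$ and Lemma 3.1 give
$$\frac{\sigma(C)}h\le\min\Big\{2D-\frac{2h}\Delta,\ \ D-1+2h\Big(\frac1D-\frac1\Delta\Big)\Big\}\le\rho.\tag{3.1}$$
The last step holds because the first expression decreases in $h$, the second does not decrease, and both equal $\rho$ at $h=\binom{D+1}2$.

*The contribution of the large stars.* A star with $k$ edges has $\sigma=\rho k+\psi(k)$, where
$$\psi(k)=(1-2/\Delta)k^2-(\rho-1)k.$$
If the large stars have sizes $h_1,h_2,\dots$, it follows that
$$\sum_C\sigma(C)\le\rho\binom p2+\sum_j\psi(h_j).\tag{3.2}$$
The function $\psi$ is strictly convex, $\psi(D)\le0$ by (3.1), and
$$\psi(D+1)=(D+1)(D-2)\Big(\frac{D+1}\Delta-1\Big)>0.$$
Consider the function on the integers that is $0$ for $k\le D$ and $\psi(k)$ for $k>D$. By these three facts its second difference $c_t$ is positive at every $t\ge D$, and
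$$\psi(k)=\sum_{t\ge D}c_t\,(k-t)_+\qquad(k>D).$$

Any $j$ vertices meet exactly $(p-1)+\dots+(p-j)$ edges of $K_p$. Apply this to the centers of the stars of size above $t$. For each $t\ge D$ we obtain
$$\sum_j(h_j-t)_+\le\sum_{k=D+1}^{p-1}(k-t)_+ .\tag{3.3}$$
Therefore
$$\sum_C\sigma(C)\le\rho\binom p2+\sum_{k=D+1}^{p-1}\psi(k).$$
The partition $\mathcal C_{D+1}$ attains this bound, since $\sigma(K_{D+1})=\rho\binom{D+1}2$.

*The equality cases.* An optimal partition has equality in (3.2), and in (3.3) for every $t\ge D$. Taking differences in $t$ shows that the large stars have sizes $p-1,\dots,D+1$. In this order, each contains all the edges at its center that the earlier ones have left. What remains is $K_{D+1}$, and each cluster inside it has equality in (3.1).

If $\Delta>D$, this forces $h=\binom{D+1}2$ and gives $\mathcal C_{D+1}$. If $\Delta=D$, each of these clusters is one of the three graphs in Lemma 3.1. Two copies of $K_D$ inside $K_{D+1}$ share an edge, and so do two stars with $D$ edges. The only further possibility is thus $\mathcal C_D$. It is optimal, because $K_D$ and the star both have $\sigma/h=D-1=\rho$. ∎

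For even $p\ge6$ and $\theta=1$, summing the bound gives
$$Q^*(\mathbf N_{p,2})=\frac{(p-2)(17p^2-34p+8)}{48\,p\,(p-1)^2}.$$
Letting $p$ grow at a general resolution gives the floor.

**Corollary 3.3.** *For every $\theta>1/2$,*
$$q_2(\theta)=\frac13+\frac1{48\,\theta^3}.$$
*In particular, every nonnegative $2$-sparse matrix satisfies $Q^*(\mathbf X)\ge17/48-\delta(\mathbf X)$, and the constant $17/48$ is best possible.*

*Proof.* Put $t=1/(2\theta)$, so that $l/p\to t$. The clique contributes $t^3-\theta t^4=t^3/2$ in the limit, and the stars contribute $\int_t^1u^2\,du$. The total is $1/3+t^3/6$. Now use (2.1). ∎

These results carry over to ordinary line graphs, in which the diagonal of $\mathbf A$ is removed. The proof of Lemma 2.1 is unchanged. So the line graph of any regular graph with $p$ vertices and degree at least two has modularity at least $17/48-4/p$. For the line graph of $K_p$, modularity is an increasing affine function of $Q_\theta$ with $\theta=(p-2)/(p-1)$. For $p\ge5$ its optimal partition is therefore $\mathcal C_{\lceil p/2\rceil+1}$, uniquely up to renaming.

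To reach larger $s$ we change the form of the problem. Write $\max\mathbf S$ for the largest coordinate of a vector $\mathbf S$.

**Theorem 3.4.** *The number $sq_s$ is the least constant $\kappa$ such that*
$$(E\max\mathbf S)^2\le\kappa\,E\|\mathbf S\|^2$$
*whenever $\mathbf S=\mathbf Y_1+\dots+\mathbf Y_s$ is a sum of independent, identically distributed, centered, square integrable vectors of any finite dimension.*

*Proof.* For a rule $f$ put $\mathbf w=\mathbf g-E\,\mathbf g(U_1)$ and
$$V(f)=P_1(f)-P_0(f)=E\|\mathbf w(U_1)\|^2.$$
We may write $\mathbf Y_j=\mathbf y(U_j)$ with $\mathbf y$ Borel. Let $S_f$ be the coordinate of $\mathbf S$ selected by $f(U_1,\dots,U_s)$. By symmetry and centering,
$$E\,S_f=s\,E\langle\mathbf y(U_1),\mathbf w(U_1)\rangle.\tag{3.4}$$

Given $\mathbf y$, let $f$ select the first largest coordinate. Cauchy–Schwarz in (3.4) gives $(E\max\mathbf S)^2\le sV(f)\,E\|\mathbf S\|^2$. Conversely, given $f$, take $\mathbf y=\mathbf w$. Then $E\max\mathbf S\ge E\,S_f=sV(f)=E\|\mathbf S\|^2$, which forces $\kappa\ge sV(f)$. ∎

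Khot and Naor [14] used this duality for Gaussian vectors. There the best constant is $9/(8\pi)\approx0.358$, by the recently proved propeller conjecture [15, 16]. The next theorem shows that our constant stays well above the Gaussian one, however many terms are summed.

**Theorem 3.5.** *Let*
$$\ell_s=\frac{1+(1-1/s)^{2s}}{2s-1}.$$
*Then*
$$\ell_s\le q_s\le\frac{17}{24s}\quad(s\text{ even}),\qquad \ell_s\le q_s\le\frac{17}{24s}\Big(\frac{4s}{4s-1}\Big)^2\quad(s\text{ odd}).$$
*The lower bound is an equality for $s=2$ and is strict for every $s\ge3$. Moreover, $sq_s$ converges, and*
$$\frac{1+e^{-2}}2\le\lim_{s\to\infty}sq_s=\inf_s sq_s\le\frac{17}{24}.$$

*Proof.* For the lower bound, divide $(0,1]$ into intervals, and let $f$ name the interval containing $\max_jU_j$. For the interval $(a,b]$, the function $g_i$ equals $b^{s-1}-a^{s-1}$ on $(0,a]$, equals $b^{s-1}$ on $(a,b]$, and vanishes above $b$. Its contribution to $V(f)$ is
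$$(b-a)b^{2s-2}+a(b^{s-1}-a^{s-1})^2-(b^s-a^s)^2.$$
By Taylor expansion this equals
$$\int_a^bu^{2s-2}du+s\,a^{2s-3}(s-1-sa)(b-a)^2+O\big((b-a)^3\big).\tag{3.5}$$
Take $(0,t]$ with $t=1-1/s$ as the first interval, and let the lengths of the others tend to zero. Then
$$V(f)\to t^{2s-1}(1-t)+\frac{1-t^{2s-1}}{2s-1}=\ell_s.$$
For $s=2$ this is $17/48=q_2$.

Now let $s\ge3$. Take $L=(t,t+\varepsilon]$ as the second interval, and give the later ones length at most $\varepsilon^3$. The quadratic term in (3.5) vanishes at $a=t$, so $V(f)=\ell_s+O(\varepsilon^3)$. Put $\mathbf Y_j=\mathbf w(U_j)$, and fix $t'\in(t,1)$ with $t'^{\,s-1}<2t^{s-1}$. Consider the event
$$U_1,U_2\in L,\qquad U_3\in(t+\varepsilon,t'],\qquad U_j\le t\quad(j>3).$$
Its probability has order $\varepsilon^2$. On it, the coordinate of $\mathbf S$ belonging to $L$ is $2t^{s-1}+O(\varepsilon)$, whereas $S_f\le t'^{\,s-1}+O(\varepsilon)$. Hence $E\max\mathbf S\ge sV(f)+c\varepsilon^2$ for small $\varepsilon$, with $c>0$ independent of $\varepsilon$. By Theorem 3.4, for small $\varepsilon$,
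$$q_s\ge\frac{(sV(f)+c\varepsilon^2)^2}{s^2V(f)}\ge V(f)+\frac{2c\varepsilon^2}s>\ell_s .$$

For the upper bound, fix $2\le k\le s$. Let $\mathbf Y_1,\mathbf Y_2,\dots$ be independent copies of any centered square integrable vector, with partial sums $\mathbf S_j$. Independently, let $J$ be a sum of $k$ independent variables, each having mean $s/k$ and values in $\{\lfloor s/k\rfloor,\lceil s/k\rceil\}$. Then $\mathbf S_J$ is distributed as a sum of $k$ independent, identically distributed, centered vectors, and
$$E\|\mathbf S_J\|^2=E\|\mathbf S_s\|^2,\qquad E[\mathbf S_J\mid\mathbf S_s]=\lambda\mathbf S_s,\qquad\lambda=\frac{E\min(J,s)}s.$$
Jensen's inequality gives $\lambda E\max\mathbf S_s\le E\max\mathbf S_J$. Theorem 3.4 then yields
$$\lambda^2\,sq_s\le kq_k .$$
For $k=2$ we have $\lambda=1$ if $s$ is even and $\lambda=1-1/(4s)$ if $s$ is odd, which proves the upper bounds.

In general $\lambda\ge1-k/s$, so $\limsup sq_s\le kq_k$ for every $k$. Thus the limit exists and equals the infimum. Finally, $s\ell_s\to(1+e^{-2})/2$. ∎

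The two bounds on $q_s$ differ by a factor below $1.3$ for every $s$. The lower bound also gives a clustering that needs only one pass over the nonzero entries. Label the attributes as in Lemma 2.1. Group the points by their largest label when it exceeds $1-1/s$, and put all other points in one cluster. The expected modularity is at least $\ell_s-\delta(\mathbf X)$.

Without the common cluster this procedure is min-wise hashing. Bavarian et al. [17] proved the optimality of that method for correlated sampling, where a rule must return an element of its input. The last theorem drops this requirement and assumes only that the clusters are small.

**Theorem 3.6.** *Every rule satisfies*
$$P_1(f)\le\frac1{2s-1}+2\sqrt{P_0(f)}.$$
*Consequently there is $c_s>0$ such that, for large $p$, every optimal clustering of $\mathbf N_{p,s}$ has a cluster containing at least a fraction $c_s$ of the points.*

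*Proof.* If nonnegative numbers $a_1,\dots,a_s$ have sum $\Sigma$ and maximum $a$, then
$$(\Sigma-a)^2\le\Sigma^2-a\Sigma\le\sum_{j\ne k}a_ja_k.$$
Apply this with $a_j=g_i(U_j)$, where $i=f(U_1,\dots,U_s)$. We have $E\,\Sigma=sP_1$ and $a_ja_k\le\langle\mathbf g(U_j),\mathbf g(U_k)\rangle$. Hence
$$sP_1\le E\max_j\|\mathbf g(U_j)\|+\sqrt{s(s-1)P_0}.$$
Let $R$ be the quantile function of $\|\mathbf g(U_1)\|$. As in Hartley and David [18], Cauchy–Schwarz gives
$$E\max_j\|\mathbf g(U_j)\|=\int_0^1su^{s-1}R(u)\,du\le s\sqrt{\frac{P_1}{2s-1}}\le\frac s2\Big(P_1+\frac1{2s-1}\Big).$$
The first claim follows.

By Lemma 2.2, a clustering of $\mathbf N_{p,s}$ whose clusters each contain at most a fraction $c$ of the points has modularity at most $1/(2s-1)+2\sqrt c+o(1)$. For small $c$ this stays below $\ell_s$, so by (2.1) the clustering is not optimal. ∎

## 4 Conclusion

We have defined the modularity floor of sparse uncentered data and shown that noise attains it. The floor is $17/48$ for two attributes per point, and it lies between $0.567/s$ and $(0.709+o(1))/s$ in general. A modularity of this size is therefore no evidence of structure, and neither is the appearance of one large cluster. The exact value of $q_s$ for $s\ge3$ remains open, and Theorem 3.5 shows that the direct extension of the $s=2$ solution does not give it.

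# Appendices

## A Proof of Lemma 3.1

Following Das [19], we bound the degree of a vertex plus the mean degree of its neighbors.

*Proof.* Let $v$ have degree $k\ge1$, and let $\mu$ be the mean degree of its neighbors. Let $z$ be the sum of the degrees of all vertices other than $v$ and its neighbors, so that $2h=k(\mu+1)+z$. We claim that
$$z\ge(D-k)(\mu+1-D).\tag{A.1}$$
This is clear if $\mu\le D-1$. Otherwise some neighbor has degree $D$. Each such neighbor contributes at least $D-k$ to $z$, and $\mu+1-D\le1$, so the claim holds.

Adding $k(\mu+1)$ to (A.1) gives $2h\ge D(k+\mu+1-D)$, that is,
$$k+\mu\le\frac{2h}D+D-1.$$
Multiply by $k$ and sum over $v$. Since $\sum k_v\mu_v=\sum k_v^2$ and $\sum k_v=2h$, the inequality follows.

Equality requires equality in (A.1) at every vertex of positive degree. If all these degrees equal $D$, then $z=0$ and the graph is $K_{D+1}$. Otherwise choose $v$ with $1\le k<D$. Then $\mu\ge D-1$, and there are two cases.

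If $\mu=D-1$, then $z=0$. The graph lives on $k+1\le D$ vertices, and $\mu=D-1$ makes it $K_D$.

If $\mu>D-1$, then $z\ge D-k$ forces $\mu=D$. So $z\ge k(D-k)$, which gives $k=1$ and $h=D$. The graph is then the star. ∎

## B Examples

The first example shows that the floor is reached by ordinary random data, as soon as there are many points per attribute.

**Theorem B.1.** *Let the $n$ columns of $\mathbf X$ be independent uniform columns of $\mathbf N_{p,s}$. If $s$ is fixed, $p\to\infty$ and $n/p\to\infty$, then $Q^*(\mathbf X)\to q_s$ in probability.*

*Proof.* Let $n_{\max}$ be the largest row sum. We have $2m=\|\mathbf X\mathbf 1\|^2\ge s^2n^2/p$ and $\|\mathbf A\|\le\max_ad_a\le sn_{\max}$. Hence
$$\delta(\mathbf X)\le\frac{\mathbf d^T\mathbf A\mathbf d}{(2m)^2}\le\frac{(\max_ad_a)^2}{2m}\le\frac{p\,n_{\max}^2}{n^2}.$$
Each row sum is binomial with fourth moment $O((n/p)^4)$. Thus $E\,\delta(\mathbf X)^2=O(1/p)$, and (2.1) gives the lower bound.

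For the upper bound, note that $\mathbf 1^T\mathbf B\mathbf 1=0$. Merging clusters uniformly at random into $r$ groups therefore keeps a fraction $1-1/r$ of the modularity in expectation. It is enough to treat partitions $C_1,\dots,C_r$ with $r$ fixed.

Let $\bar{\mathbf x}$ be the mean of the columns $\mathbf x_a$. Then $\mathbf B=\mathbf X^T\mathbf P\mathbf X$, where $\mathbf P$ is the orthogonal projector onto $\bar{\mathbf x}^\perp$. So
$$Q(\mathcal C)\le\frac p{s^2n^2}\sum_i\Big\|\sum_{a\in C_i}(\mathbf x_a-\bar{\mathbf x})\Big\|^2.\tag{B.1}$$
The vectors $\mathbf x_a-\bar{\mathbf x}$ are orthogonal to $\mathbf 1$. It follows that
$$\sqrt{Q(\mathcal C)}\le\sup_{\mathbf y}\frac1{sn}\sum_a\max_i\langle\mathbf y_i,\mathbf x_a-\bar{\mathbf x}\rangle,$$
where $\mathbf y_1,\dots,\mathbf y_r\perp\mathbf 1$ and $\sum\|\mathbf y_i\|^2\le p$. Deleting $\bar{\mathbf x}$ changes the right side by at most $\sqrt p\,\|\bar{\mathbf x}-E\bar{\mathbf x}\|/s$, whose mean is at most $\sqrt{p/(sn)}$.

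Maurer's inequality [20] says that, for a $1$-Lipschitz $\phi:\mathbb R^r\to\mathbb R$, a class of maps $F$ into $\mathbb R^r$, and independent random signs,
$$E\sup_F\sum_a\epsilon_a\phi(F(\mathbf x_a))\le\sqrt2\,E\sup_F\sum_{a,i}\epsilon_{ai}F_i(\mathbf x_a).$$
With $\phi=\max$ and $F_i=\langle\mathbf y_i,\cdot\rangle$, the right side is at most $\sqrt{2prns}$. By symmetrization, the sample average may therefore be replaced by $s^{-1}E\max_i\langle\mathbf y_i,\mathbf x_1\rangle$, uniformly in $\mathbf y$, with expected error at most $\sqrt{8rp/(sn)}$.

For the matrix $\mathbf N_{p,s}$ itself, (B.1) is an equality. Partition its columns by the maximizing index $i$ and apply Cauchy–Schwarz. This gives
$$s^{-1}E\max_i\langle\mathbf y_i,\mathbf x_1\rangle\le\sqrt{Q^*(\mathbf N_{p,s})},$$
and the right side tends to $\sqrt{q_s}$ by (2.1). ∎

The second example compares the floor with clustering by the signs of modularity components. For $\mathbf X=\mathbf N_{p,s}$ we have $\mathbf P\mathbf X\mathbf X^T\mathbf P=\binom{p-2}{s-1}\mathbf P$. So the leading eigenvalue of $\mathbf B$ is multiple, and every unit vector $\mathbf c\perp\mathbf 1$ is a leading modularity component, with eigenvector $\mathbf X^T\mathbf c$. Break the tie by choosing orthonormal $\mathbf c_1,\dots,\mathbf c_r\perp\mathbf 1$ uniformly at random. Cluster the points by the signs of their $r$ scores.

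For fixed $r$, any fixed set of entries of the vectors $\sqrt p\,\mathbf c_i$ converges in law to independent standard Gaussians. Two points with one common attribute then have scores with limiting correlation $1/s$. Two points with none have independent scores in the limit. By Sheppard's formula, the expected modularity tends to
$$\Big(\frac12+\frac1\pi\arcsin\frac1s\Big)^r-\frac1{2^r}.$$
For $s=2$ this is $1/6$ with one component and at most $7/36$ for every $r$, against the true maximum $17/48$. For large $s$ its maximum over $r$ is $(1+o(1))/(\pi s)$, which is less than $57\%$ of the floor.
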